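# How Many Hot Vectors Can a Degree-Capped Graph Serve?

Claude

*Autonomous unpublished manuscript*

## Abstract

Workload-adaptive indexes such as REWEAVE spend a fixed out-degree budget $M$ on the vectors that queries seek. We ask how large this hot set can grow before no choice of edges and edge scores suffices. For a random high-dimensional corpus, and queries that are noisy copies of $h$ hot vectors, we determine the best recall@1 of a single distance-improving walk.

At noise level $\sigma$, given enough cold vectors, the capacity is $\ln h\sim\ln^2M/(2(1+\sigma^2))$. Optimal recall follows an explicit Gaussian curve across this threshold. The converse covers every graph designed after seeing the data. Replacing score order by standard greedy search divides the capacity by $\ln\ln M$. For in-corpus queries on all $n$ vectors, recall $1-o(1)$ takes degree $\exp((1+o(1))\sqrt{2\ln n})$, whereas the known lower bound for perfect recall on random data is $n^{1/2-o(1)}$.

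## 1 Introduction

Li, Koudas and Mittal [1] adapt an HNSW index [2] to a skewed workload. Their method, REWEAVE, learns edge scores, keeps at most $M$ edges per node, and follows the first edge in score order that moves closer to the query. It is analyzed against a value-greedy graph, which, as they note, need not be the best graph within the budget.

This leaves a question that precedes learning: *how much workload fits within the degree cap at all?* Their experiments show the gain from adaptation shrinking as query noise grows, which could reflect either the learner or the budget. Their system also drops the scores after training and serves with standard HNSW search, so one would like to know what the edge order is worth.

We answer both questions in a random-corpus version of their static workload. The contributions are:

- An asymptotically exact formula for the best recall over all degree-$M$ graphs and scores. The critical degree is subpolynomial in the number of hot vectors at every fixed noise level.
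- The corresponding threshold for greedy search, which exceeds every fixed power of the score-ordered threshold.
- Lower bounds for bounded search lists and for upper-layer descent. A well-chosen entry can destroy nearly all of the capacity.

The results are theoretical, and the appendices contain the proofs.

## 2 Background and Problem Formulation

### 2.1 The score-ordered walk

An *index* is a directed graph on the corpus with out-degrees at most $M$, a score for each edge, and an entry node. At node $u$, the walk scans blocks of equally scored out-edges in decreasing score order. At the first block containing a vector closer to the query than $u$, it moves to that block's closest vector. It stops if there is no such block. A vector is *examined* when its distance to the query is computed.

This is the single-path rule of [1], including its distance tie-break. With all scores equal it is standard *greedy search*. The UCB and $\epsilon$-greedy rules of [1] also take this form once their history and coins are fixed.

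### 2.2 Corpus and workload

The corpus $x_1,\dots,x_n$ consists of independent $N(0,I_d)$ vectors under cosine distance. Write $\hat v=v/|v|$. The first $h$ vectors are *hot* and the rest are *cold*. A query is $x_J+\sigma\xi$, with $J$ uniform on $[h]$ and $\xi\sim N(0,I_d)$. We rescale it to

$$q=\alpha x_J+\sqrt{1-\alpha^2}\,\xi,\qquad \alpha^2=1/(1+\sigma^2).$$

Throughout, $\sigma\ge0$ is fixed, $h\to\infty$, and $\lambda=\ln M$.

**Assumption 1 (Size and dimension).** $h\le n\le h^{O(1)}$ and $d\ge\ln^8n$.

This assumption is always in force. With probability $1-o(1)$, we have $\langle q,\hat x_J\rangle\ge\alpha\sqrt d/2$, while every other $\langle q,\hat x_i\rangle$ is at most $2\sqrt{\ln n}$. So $x_J$ is the nearest neighbor, and we define *recall* as the probability, given the corpus, that $x_J$ is examined.

**Assumption 2 (Skew).** Either $\sigma=0$, or $n\ge h^{1+\sigma^2+\varepsilon}$ for a fixed $\varepsilon>0$.

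Only the constructions use this assumption. For $\sigma=0$ it allows $h=n$.

### 2.3 The in-budget benchmark

Let $\mathrm{OPT}_{\rm ord}(M)$ be the largest recall of any index, chosen with full knowledge of the corpus and workload distribution. Let $\mathrm{OPT}_{\rm gr}(M)$ be the largest recall with all scores equal. Both are functions of the random corpus and are nondecreasing in $M$.

## 3 The Record Tree

The optimal index uses corpus vectors as a hash function, and the accepted path as the hash value. Its parameters are

$$(m,I)=\begin{cases}\big(M,\ (1+\sigma^2)(\ln h+\lambda\ln^2\lambda)+\lambda\big),&\sigma>0,\\[2pt] \big(\lfloor M/\lambda^3\rfloor,\ \ln(h\lambda/M)\big),&\sigma=0.\end{cases}\tag{1}$$

**Step 1: Shape.** A node is a sequence $1=t_0<t_1<\dots<t_\ell\le m$, with weight

$$\pi=\frac1{t_\ell}\prod_{i=1}^{\ell}\frac1{t_i-1}.\tag{2}$$

Start from the root $(1)$, which is the entry. A node with $\pi>e^{-I}$ and $\ell<2\lambda$ gets the children obtained by appending $t_\ell+1,\dots,m$, with strictly decreasing scores. Nodes without children are leaves.

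**Step 2: Routers.** If the tree has $N$ nodes, identify them with the last $N$ corpus vectors, called *routers*. This ignores the geometry.

**Step 3: Leaf lists.** Each leaf gets one block of hot non-routers. For $\sigma=0$, it lists up to $M$ of those whose own walk reaches it. For $\sigma>0$, a leaf reached through $u_1,\dots,u_\ell$ lists the one that maximizes $\langle x,w\rangle$, where

$$w=\sum_{i=1}^{\ell}\tau(t_i)\,\hat u_i,\qquad \tau(t)=\sqrt{2\max\{0,\ln t-4\ln\lambda\}}.\tag{3}$$

Non-routers have no out-edges. A child whose sequence ends in $t$ is always the $t$-th vector examined, so a query costs at most $2M$ distance computations.

## 4 Theoretical Analysis

### 4.1 The Optimal Recall Curve

Let $\Phi$ be the standard normal distribution function, and put

$$I_*=(1+\sigma^2)\ln h,\qquad \Lambda=\sqrt{2I_*}.$$

**Theorem 1 (Score-ordered capacity).** *Under Assumptions 1 and 2, fix $z\in\mathbb R$ and let*
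$$\ln M=\Lambda+(z+o(1))\sqrt{\Lambda/3}.$$
*Then $\mathrm{OPT}_{\rm ord}(M)\to\Phi(z)$ in probability, and the record tree attains this limit. The upper bound needs only Assumption 1. It also holds if the entry is found by greedy descent through $O(\ln n)$ upper layers of degree at most $M$.*

The walk learns only which distances set a new record. The $t$-th does so with probability about $1/t$, and that event reveals $\ln t$ nats about the query. The walk stalls after roughly $M$ examinations, having collected about $\sum_{t\le M}(\ln t)/t\approx\frac12\ln^2M$ nats. A fraction $1/(1+\sigma^2)$ of this concerns the target, and naming the target takes $\ln h$ nats. The main work is to show that choosing edges after seeing the data cannot improve on this count.

Only the last hop depends on the workload, and exact labels suffice to learn it.

**Corollary 1 (Learning the leaves).** *Replace Step 3 by letting each leaf store the first $M$ distinct non-router labels of the training queries that reach it. In the setting of Theorem 1, $h^{1+\sigma^2+o(1)}$ exactly labeled queries give expected recall $\Phi(z)-o(1)$.*

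### 4.2 The Value of the Edge Order

**Theorem 2 (Greedy capacity).** *Under Assumptions 1 and 2, fix $c>0$ and let*
$$\ln M=(c+o(1))\sqrt{(1+\sigma^2)\ln h\,\ln\ln h}.$$
*Then $\mathrm{OPT}_{\rm gr}(M)$ tends in probability to $0$ if $c<1$, and to $1$ if $c>1$.*

Each greedy list must be long enough to contain an improvement almost always. Taking its best element then makes more progress than was needed, so the next list must be much longer. Greedy search therefore completes about $\ln M/\ln\ln M$ hops, against $\ln M$ under score order.

### 4.3 Search Lists and Upper Layers

**Proposition 1.** *Under Assumption 1, the best recall tends to $0$ in probability in each of the following cases.*

*(a) The graph is searched from a fixed entry by HNSW's best-first procedure with a fixed list size $ef=b$, and $\ln M\le c\Lambda/\sqrt b$ for a fixed $c<1$.*

*(b) The score-ordered walk follows a descent as in Theorem 1 whose first scanned list has at least $M/\ln n$ entries, and $\ln M=o(\ln h/\ln\ln h)$.*

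By (a), a bounded search list still needs degree $\exp(\Omega(\sqrt{\ln h}))$. By (b), one wide greedy step at the start forces an almost polynomial degree. That step uses up nearly all the records the walk could have set, and rewiring the bottom layer cannot restore them.

## 5 Related Work

Navigability requires greedy search to find every corpus vector from every entry. On random sign vectors this forces average degree $n^{1/2-o(1)}$ [3]. Daliri et al. [4], the closest earlier work, prove the same bound for the degree of a best-case entry. Avi and Musco [5] obtain constant average degree when each node need only make progress toward most targets, but show that this property does not guarantee recall. Conroy et al. [6] obtain degree two for in-corpus queries by allowing moves away from the query. We keep the distance-improving rule and relax end-to-end recall instead.

Laarhoven [7] obtains polynomial time–space trade-offs for near-neighbor graphs with planted queries. Lu [8] finds sharp thresholds over all graphs for success from every entry, with uniform queries and $d=O(\log n)$. Lu's bounds for random entries concern threshold and nearest-neighbor graphs. We know of no earlier sharp threshold over all graphs for constant recall from one entry.

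Trees of random spherical filters come from hashing [9], as does the use of hypercontractivity for lower bounds [9, 10]. Hashing has been used to choose graph entries under query locality [11], and ordered edge scans to speed up low-dimensional search [12]. The geometric slowdown of first-improvement walks is classical [13], and rests on the theory of records [14]. Lemma A.1 is an adaptive version of Berman's principle for weakly correlated maxima [15]. The form of Theorem 1 parallels second-order channel coding [16].

## 6 Conclusion

In this model a degree cap of $M$ holds $M^{(1+o(1))\ln M/(2(1+\sigma^2))}$ hot vectors, provided the walk keeps its edge order and starts far from the query. The results are asymptotic and concern recall@1 on random data. For $\sigma>0$ without Assumption 2, we have only the converse. The noisy construction routes through cold vectors, which proposals drawn from nearest-neighbor labels would not supply. We have not proved that such routers are necessary.

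## A Certificates and Random Rankings

Write $\gamma$ for the standard Gaussian measure on $\mathbb R^d$, $\varphi=\Phi'$, and $\eta=\sqrt{6\ln n/d}$. Two independent directions have absolute inner product above $\eta$ with probability at most $2e^{-d\eta^2/2}=2n^{-3}$. Hence, with probability $1-o(1)$,

$$|\langle\hat x_i,\hat x_j\rangle|\le\eta\quad\text{for all }i\ne j.\tag{4}$$

### A.1 A common comparison argument

A *certificate* $P$ consists of a set $V_P$ of corpus indices, an ordered list of *pivots* $u_1,\dots,u_\ell\in V_P$, and a pivot $u_{i(v)}$ assigned to each other $v\in V_P$. A ranking of the corpus *satisfies* $P$ if each pivot is closer than the previous one and each other $v\in V_P$ is farther than $u_{i(v)}$.

Let $A_P$ be the set of queries whose ranking satisfies $P$. It depends only on the vectors in $V_P$. Let $\pi(P)$ be the probability that a uniformly random ranking satisfies $P$. A family of certificates is *complete* if every ranking satisfies exactly one member.

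The possible runs of a score-ordered walk, possibly cut off early, form a complete family. The pivots are the visited nodes. Each other examined vector is assigned to the node occupied just after the block in which it was first examined.

**Lemma A.1 (Comparison).** *Assume (4), and let $L=O(\ln n)$. Uniformly over complete families with at most $L$ pivots per member,*
$$\sum_P|\gamma(A_P)-\pi(P)|=o(1).$$

*Proof.* Let $q\sim\gamma$, $Y_v=\langle q,\hat x_v\rangle$ and $R=2\sqrt{\ln n}$. The event $\mathcal E=\{\max_v|Y_v|\le R\}$ has probability at least $1-2/n$. Assumption 1 gives $LR\sqrt\eta=o(1)$.

Fix $P$. The covariance matrix $\Sigma$ of the pivot values satisfies $\|\Sigma-\mathrm{Id}\|\le L\eta$. So their density at $y\in[-R,R]^\ell$ is at most
$$e^{O(L^2R^2\eta)}\prod_i\varphi(y_i)=(1+o(1))\prod_i\varphi(y_i).$$

Condition on these values. The vector $c_v$ of covariances between a non-pivot $Y_v$ and the pivots has norm at most $\eta\sqrt L$. The conditional mean $c_v^\top\Sigma^{-1}y$ therefore has absolute value at most $2\eta LR$. Each covariance changes by $|c_v^\top\Sigma^{-1}c_{v'}|\le2L\eta^2\le\eta$. Thus the conditional variances lie in $[1-\eta,1]$, and the conditional correlations are at most $3\eta$.

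Slepian's inequality [17] states that raising the correlations of jointly Gaussian standard variables cannot lower the probability that all lie below given thresholds. Compare the standardized non-pivots with $\sqrt{1-3\eta}\,g_v+\sqrt{3\eta}\,g$, where $g$ and the $g_v$ are independent standard normals. For an absolute constant $C$,
$$\Pr[Y_v<y_{i(v)}\ \forall v\mid y]\le\mathbb E_g\prod_v\Phi(y_{i(v)}+\delta),\qquad\delta=C\eta LR+2\sqrt\eta\,|g|.$$

For $|y_i|\le R$ we have $\varphi(y_i)\le e^{R\delta+\delta^2/2}\varphi(y_i+\delta)$. Shift every integration variable by $\delta$ to obtain
$$\gamma(A_P\cap\mathcal E)\le(1+o(1))\,\mathbb E_g\big[e^{LR\delta+L\delta^2/2}\big]\int_{y_1<\dots<y_\ell}\prod_i\varphi(y_i)\prod_v\Phi(y_{i(v)})\,dy.$$
The expectation is $1+o(1)$. The integral equals $\pi(P)$, because independent normals are ranked uniformly. Summing gives $\sum_P(\gamma(A_P)-\pi(P))_+=o(1)$. Both sets of masses sum to one, and the lemma follows. ∎

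### A.2 Record statistics

Under a uniform ranking, examine distinct vectors one at a time, choosing each from the relative order of the earlier ones. Let $\rho_t$ be the rank of the $t$-th among the first $t$. Given the past, $\rho_t$ is uniform on $[t]$ by symmetry, so these ranks are independent. For fixed $b$, put
$$B_t=\mathbf 1[\rho_t\le b],\qquad K_b(T)=\sum_{t\le T}B_t\ln t.$$

Then $K_b(T)$ has mean $\frac b2\ln^2T+O(1)$ and variance $\frac b3\ln^3T+O(1)$. Each summand is at most $\ln T$, which is negligible against the standard deviation, so Lindeberg's theorem applies. In particular, if $\ln T=\Lambda+(z+o(1))\sqrt{\Lambda/3}$ and $I=I_*+o(\Lambda^{3/2})$, then

$$\Pr[K_1(T)\ge I]\to\Phi(z).\tag{5}$$

By Chebyshev's inequality, $\sum_{t\le T}B_t<2b\ln T$ with probability $1-o(1)$ as $T\to\infty$.

## B Upper Bounds on Recall

### B.1 Passing to the actual workload

The next lemma shows that a certificate which is not too unlikely attracts many hot vectors that it never examines. It holds for all certificates simultaneously, so the index may depend on the data.

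**Lemma B.1 (Transfer).** *Let $\Delta=(\ln h)^{3/5}$, and let $T\ge1$ and $I\ge0$ satisfy $\alpha^2I+\ln T+2\Delta\le\ln h$. With probability $1-o(1)$ over the corpus, the following holds uniformly over the complete families of Lemma A.1. If every member of a subfamily $\mathcal F$ has $|V_P|\le T$ and $\pi(P)\ge e^{-I}$, then*
$$\sum_{P\in\mathcal F}\Pr[q\in A_P,\ J\notin V_P]\ge\sum_{P\in\mathcal F}\pi(P)-o(1).$$

*Proof.* Fix a certificate with $|V_P|\le T$ and condition on its vectors. Suppose $a=\gamma(A_P)\ge e^{-I}/2$. Put
$$f(x)=\Pr_\xi\big[\alpha x+\sqrt{1-\alpha^2}\,\xi\in A_P\big],\qquad\beta=\frac h{T\ln^2n}.$$
Then $\mathbb E_\gamma f=a$, and $\ln\beta\ge\alpha^2\ln(1/a)+\Delta$ for large $h$.

Gaussian hypercontractivity [18] states that $\|f\|_{1+s}\le\|\mathbf 1_{A_P}\|_{1+\alpha^2s}$ for $s>0$, with norms taken under $\gamma$. Using $1/(1+\alpha^2s)\ge1-\alpha^2s$,
$$\begin{aligned}\mathbb E_\gamma[f;\,f>\beta a]&\le(\beta a)^{-s}a^{(1+s)/(1+\alpha^2s)}\\&\le a\,e^{-s\ln\beta+s(1+s)\alpha^2\ln(1/a)}\le a\,e^{-s\Delta+s^2\ln h}.\end{aligned}$$
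With $s=\Delta/(2\ln h)$, this is $a\,e^{-\Delta^2/(4\ln h)}=o(a)$.

The variables $\min\{1,f(x_j)/(\beta a)\}$ for $j\in[h]\setminus V_P$ are independent and lie in $[0,1]$. Since $T=o(h)$, their sum has mean $(1-o(1))h/\beta=(1-o(1))T\ln^2n$. Apply Chernoff's bound with relative deviation $(\ln n)^{-1/4}$. Except with probability $\exp(-T(\ln n)^{3/2}/3)$,

$$\Pr[q\in A_P,\ J\notin V_P]=\frac1h\sum_{j\in[h]\setminus V_P}f(x_j)\ge(1-o(1))\,\gamma(A_P).\tag{6}$$

There are at most $n^{4T}$ certificates with $|V_P|\le T$. So with probability $1-o(1)$, (6) holds for all of them that have $\gamma(A_P)\ge e^{-I}/2$.

By Lemma A.1, the members of $\mathcal F$ with $\gamma(A_P)<\pi(P)/2$ have total $\pi$-mass $o(1)$. Sum (6) over the remaining members and apply Lemma A.1 once more. ∎

### B.2 The upper bound in Theorem 1, and Proposition 1

A *$(b,D)$-search* examines distinct vectors one at a time, learns only $\min\{\rho_t,b+1\}$ at step $t$, and halts at the latest after $D$ consecutive steps with $B_t=0$.

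The score-ordered walk is a $(1,2M)$-search. Between blocks it occupies the closest vector examined so far, so previously examined vectors can be skipped. After its last record it finishes one block and scans one more list. Adding upper layers gives a $(1,O(M\ln n))$-search.

Best-first search with list size $b$ expands only members of the current best $b$, so it is a $(b,(b+1)M)$-search. In every case $D=O(M\ln n)$.

Put $T=\lceil M\ln^2n\rceil$. Pad the search with arbitrary new vectors to $T$ examinations, and cut it off early if $\sum_tB_t$ reaches $\ln n$. The answer sequences form a complete family. The pivots are the vectors with $B_t=1$, whose order is determined by the answers. Each other vector is assigned to the $b$-th closest vector at the time it was examined.

Under a uniform ranking, three facts hold.

1. The original search has halted by step $T$ unless $B_t=1$ in one of the last $D$ steps. That has probability at most $bD/(T-D)=o(1)$.
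2. If $\ln M=O(\Lambda)$, the cutoff has probability $o(1)$, by §A.2.
3. A full-length answer sequence has probability at least $e^{-K_b(T)}\prod_{t=b+1}^T(1-b/t)\ge e^{-K_b(T)}T^{-b}$.

For $\ln M=O(\Lambda)$, take $I=(1+\sigma^2)(\ln h-\ln T-2\Delta)=I_*-o(\Lambda^{3/2})$. Let $\mathcal F$ consist of the full-length sequences on which the search has halted and $K_b(T)<I-b\ln T$. For $P\in\mathcal F$, the search fails whenever $q\in A_P$ and $J\notin V_P$. Lemma B.1 therefore gives, with probability $1-o(1)$ and for all such searches at once,
$$\text{recall}\le\Pr[K_b(T)\ge I-b\ln T]+o(1).$$

For $b=1$, equation (5) gives the upper bound in Theorem 1. In Proposition 1(a), the mean of $K_b(T)$ is at most $(c^2+o(1))I_*$ and its standard deviation is $o(I_*)$. So the right side tends to zero.

For Proposition 1(b), the entry and the first list together contain $S\ge M/\ln n$ vectors. The search depends on their order only through the closest one. Make that vector their only pivot, and treat steps $S+1,\dots,T$ as before.

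The number $k$ of later records has mean and variance at most $\ln(T/S)\le3\ln\ln n+o(1)$. So $k\le4\ln\ln n$ with probability $1-o(1)$. In that case there is no cutoff, and
$$\pi(P)\ge\frac1S\cdot\frac ST\cdot T^{-k}=h^{-o(1)}.$$
Fact 1 and Lemma B.1 now give recall $o(1)$. ∎

### B.3 The upper bound in Theorem 2

Let $c<1$. Cut greedy search off after $L=\lceil\lambda\rceil$ list scans, and put $T=1+LM$. Let $S_j$ count the vectors examined after $j$ scans, with $S_0=1$. The value of $S_j$ is known before scan $j$ begins.

Under a uniform ranking, given the past, scan $j$ stops the walk with probability $S_{j-1}/S_j$. It moves to each new vector with probability $1/S_j$. Hence $\pi(P)\ge\prod_jS_j^{-1}$.

Put $r=\lambda/\ln^3\lambda$, and call scan $j$ *short* if $S_j\le rS_{j-1}$. A short scan stops the walk with probability at least $1/r$. So, except with probability $1/\lambda$, there are at most $\lambda/\ln^2\lambda+1$ short scans.

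Every other scan multiplies $S_j$ by more than $r$, so there are at most $\ln T/\ln r$ of them. The total is below $L$, so the walk halts before the cutoff. Read backward, the values of $\ln S_j$ at these other scans are at most $\ln T$, $\ln T-\ln r$, $\ln T-2\ln r$, and so on. Therefore
$$\ln\frac1{\pi(P)}\le\frac{\ln^2T}{2\ln r}+\Big(\frac\lambda{\ln^2\lambda}+2\Big)\ln T=(1+o(1))\frac{\lambda^2}{2\ln\lambda}=(c^2+o(1))I_*,$$
where we used $\ln\lambda\sim\frac12\ln\ln h$. Lemma B.1 with $I=(1+c^2)I_*/2$ gives recall $o(1)$ for every graph. ∎

## C Attaining the Bounds

### C.1 Filling the leaves

Consider any scored tree whose shape does not depend on the corpus, with routers assigned as in Step 2. For a leaf $P$ reached through $u_1,\dots,u_\ell$, let $t_i$ be the number of vectors examined when $u_i$ is accepted. Let $K(P)=\sum_i\ln t_i$, and fill the leaves as in Step 3. Call a leaf *good* if

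- $\sigma>0$ and $\alpha^2K(P)\ge\ln h+\lambda\ln^2\lambda$, or
- $\sigma=0$ and $h\,\pi(P)\le M/\lambda$.

**Lemma C.1 (Leaf lists).** *Let $\sqrt{\ln h}\le\lambda\le\ln h$. Suppose the tree has $N=o(n)$ nodes and depth at most $3\lambda$, and every walk examines at most $2M$ routers. Over the corpus and query together, the probability of reaching a good leaf whose list omits $x_J$ is $o(1)$.*

*Proof.* At most $\max\{0,h+N-n\}\le hN/n=o(h)$ hot vectors are routers. We may therefore fix a non-router $J$. Then $q\sim\gamma$ is independent of the routers.

*Case $\sigma=0$.* Given the routers, the hot non-routers are independent samples from $\gamma$. By Lemma A.1, with probability $1-o(1)$ over the routers, the leaves with $\gamma(A_P)>2\pi(P)$ have total $\gamma$-mass $o(1)$. At any other good leaf, the expected number of further hot non-routers in $A_P$ is at most $2M/\lambda$. By Markov's inequality, the list overflows with probability at most $2/\lambda$.

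*Case $\sigma>0$.* Let $v_1,v_2,\dots$ be the routers in order of examination, extended by fresh Gaussian vectors. Given $q$, the values $\langle\hat q,v_t\rangle$ are independent standard normals. For $\lambda^4<t\le2M$ and large $h$,
$$1-\Phi(\tau(t))\ge\frac{\varphi(\tau(t))}{1+\tau(t)}\ge\frac{\lambda^2}t.$$
So, except with probability $2Me^{-\lambda^2}$, we have $\max_{s\le t}\langle\hat q,v_s\rangle\ge\tau(t)$ for all these $t$.

By Gaussian concentration, $q$ and all routers have norm $(1\pm\eta)\sqrt d$ with probability $1-o(1)$. Since $u_i$ is the closest of the first $t_i$ vectors, it follows that $\langle q,\hat u_i\rangle\ge(1-2\eta)\tau(t_i)$ whenever $\tau(t_i)>0$.

Put $\Theta=\sum_i\tau(t_i)^2\ge2K(P)-24\lambda\ln\lambda$. Then $\langle q,w\rangle\ge(1-2\eta)\Theta$, and (4) for the routers gives $|w|^2\le(1+3\lambda\eta)\Theta$. Since $\lambda\eta\ln h=o(1)$, at a good leaf
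$$\alpha\langle q,\hat w\rangle\ge\sqrt{2\ln h+\lambda\ln^2\lambda}\ge\sqrt{2\ln h}+2\ln\lambda.$$
The last step uses $\ln h\le\lambda^2$.

Now condition on $q$ and the routers, which determine $w$ and all the events used so far. The projection $\langle x_J,\hat w\rangle$ is normal with mean $\alpha\langle q,\hat w\rangle$ and variance at most $1$. It exceeds $\theta=\sqrt{2\ln h}+\ln\lambda$ with probability $1-o(1)$. Every other hot non-router has a standard normal projection, so one of them exceeds $\theta$ with probability at most $he^{-\theta^2/2}=o(1)$. Hence the leaf lists $x_J$. ∎

### C.2 Completion of Theorem 1

In the record tree, the walk reaches $(t_0,\dots,t_\ell)$ exactly when these are the record times up to $t_\ell$. By §A.2, this has probability (2) under a uniform ranking. Since $1\le\prod_it_i/(t_i-1)\le t_\ell$,

$$e^{-K(P)}/m\le\pi(P)\le e^{-K(P)}.\tag{7}$$

Nodes of equal depth are disjoint events, so each depth has at most $e^I$ internal nodes. Thus $N\le1+3\lambda me^I$. By (1), this is at most $h^{1+\sigma^2+o(1)}$ for $\sigma>0$, and $O(h/\lambda)$ for $\sigma=0$. In both cases $N=o(n)$.

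When $x_J$ is not a router, the ranking of the routers is exactly uniform over the joint randomness of corpus and query. Extend the examination sequence to length $m$ with fresh vectors. By (5), with probability $\Phi(z)-o(1)$ it has $K_1(m)\ge I$ and fewer than $2\lambda$ records.

In that event, the upper bound in (7) shows that the walk reaches a leaf with $\pi(P)\le e^{-I}$. The lower bound gives $K(P)\ge I-\lambda$. By (1) the leaf is good, so Lemma C.1 gives expected recall at least $\Phi(z)-o(1)$.

By §B.2, every index has recall at most $\Phi(z)+o(1)$ with probability $1-o(1)$. Recall is bounded, so these two facts force both the tree's recall and $\mathrm{OPT}_{\rm ord}(M)$ to converge to $\Phi(z)$ in probability. ∎

### C.3 Completion of Theorem 2

Let $c>1$ and $r=\lceil\lambda\rceil$, and take $I\sim I_*$ from (1). Build a tree with equal scores in which each node of depth $j-1$ has $r^j$ children. Its depth is the least $\ell$ with $r^{\ell(\ell+1)/2}\ge e^I$. Then
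$$\ell\ln r\sim\sqrt{2I\ln r}\sim\sqrt{I_*\ln\ln h}\sim\lambda/c.$$

The largest degree in the tree is therefore $r^\ell=M^{1/c+o(1)}\le M$. Its size is $N\le2r^\ell e^I$. This is $h^{1+\sigma^2+o(1)}$ for $\sigma>0$, and $2r^\ell h\lambda/M=o(h)$ for $\sigma=0$. Again $N=o(n)$.

Here $t_j=1+r+\dots+r^j\le2M$. Under a uniform ranking, the walk stops before a leaf with probability at most $\sum_jt_{j-1}/t_j\le\ell/r=o(1)$. Every leaf has $K(P)\ge I$ and $\pi(P)=e^{-K(P)}$, so every leaf is good. Lemma C.1 gives expected recall $1-o(1)$. ∎

### C.4 Proof of Corollary 1

For $\sigma=0$, use $\lceil h\lambda\rceil$ training queries. The test target has appeared among them with probability $1-o(1)$. The overflow bound in Lemma C.1 is unchanged.

For $\sigma>0$, fix the corpus. Let $p_P$ be the probability that a query reaches the good leaf $P$. Let $e_P$ be the probability that it does so with a label other than the vector chosen in Step 3. By Lemma C.1 and §2.2, $\mathbb E\sum_Pe_P=o(1)$.

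The first training query to reach $P$ supplies the Step 3 vector except with probability $e_P/p_P$. After $s=\lceil N\lambda\rceil\le h^{1+\sigma^2+o(1)}$ queries, the expected loss in recall at good leaves is at most
$$\sum_Pp_P\Big[(1-p_P)^s+\frac{e_P}{p_P}\Big]\le\frac Ns+\sum_Pe_P.$$
Its mean over the corpus is $o(1)$. ∎
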